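# The Price of Unknown Noise in Top-$K$ Recovery from Choice Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting how often each item is chosen recovers the top $K$ of $n$ items under a broad class of random utility models, without knowledge of the noise distribution. Nguyen (2022) showed that this algorithm is optimal in the worst case. We determine how far that guarantee can be strengthened towards optimality on every model. Let $M=\binom{n-1}{m-1}$ be the number of menus of size $m$ that contain a given item. For every $K$ and $2\le m\le n/2$, we construct models with smooth, independent and identically distributed noise on which any algorithm with failure probability $\delta$ needs $\Omega(\sqrt{M/\log(1/\delta)})$ times as many samples as one that knows the noise. This holds even when the set of utility values is known. For $\delta\le 1/n$, a simple algorithm matches the bound up to a factor $O(\sqrt m)$. At $\delta=1/n$, the optimal competitive ratio is therefore $\Theta(n^{(m-1)/2}/\sqrt{\log n})$ for each fixed menu size, and it is exponential in $n$ for menus of linear size.

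## 1 Introduction

Sales records, click logs and ballots all report which item a person selected from a menu. A basic use of such data is to identify the $K$ best items. In the standard model, each item has a hidden utility, the person perceives these utilities with noise, and the item that appears best is selected. When the noise is independent and identically distributed, the model is called an IID-RUM. Gumbel noise gives the multinomial logit (MNL) model, and Gaussian noise gives the Probit model.

The analyst seldom knows the noise distribution. Nguyen (2022) showed that, for uniformly sampled menus, it is enough to rank the items by their numbers of wins. He bounded the sample complexity of this *choice-based Borda count* under a broad class of IID-RUMs, and gave MNL models on which no estimator does substantially better.

**Our motivation:** Nguyen's upper bound covers the whole class, while his lower bound concerns particular MNL models. This leaves open whether Borda count, or a more careful algorithm, can compete on *every* IID-RUM with an algorithm that knows the noise. There is reason to hope so, since $n$ utilities and one univariate distribution determine the choices from all $\binom nm$ menus. We show that this structure does not help. A single noise distribution can hide the useful information in an arbitrary subcollection of $\binom{n-2}{m-1}$ pairs of menus.

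**Our contributions:**

- In Sections 3 and 4, we give a polynomial-time algorithm, the *signed count*, and bound its sample complexity on every IID-RUM.
- In Section 5, we prove our main result. Every algorithm loses a factor $\Omega(\sqrt{M/\log(1/\delta)})$ on some IID-RUM, solely because it does not know the noise.
- In Section 6, we deduce the optimal competitive ratio up to a factor $O(\sqrt m)$. Our hardest models require enormous samples even when the noise is known, and we prove that this is unavoidable for large $m$.
- In Section 7, we show that the $1/\Delta^2$ dependence of Nguyen's bound on the score gap $\Delta$ can be improved to $1/\Delta$ on some models, and on no model can it be improved further.

### 1.1 Related works

Shah and Wainwright (2018) proved the worst-case optimality of counting for pairwise comparisons, and Nguyen (2022) extended it to menus. Vojnović and Yun (2017) studied how the menu size affects estimation when the noise is known. Saha and Gopalan (2020) studied active best-item identification in random utility models. Alovisetti et al. (2026) obtained nearly matching worst-case bounds for ranking under unknown log-concave noise. For the MNL model with actively selected menus, Chen et al. (2018) gave an algorithm that is optimal on every instance up to logarithmic factors.

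The closest work is that of Chen et al. (2017), whose competitive ratio we adopt. For passive pairwise comparisons under strong stochastic transitivity, they placed the optimal ratio between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n\log n)$. Their class allows the comparison probabilities to be prescribed entry by entry, subject only to monotonicity. It is larger than the class of IID-RUMs, so their lower bound does not transfer to our setting. At $m=2$ and constant $\delta$, we obtain $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$, in a slightly different sampling model. We know of no earlier lower bound on this ratio for larger menus.

We borrow several statistical ideas. Hiding a signal in a sparse random set of coordinates is classical in minimax testing (Baraud, 2002; Wei et al., 2019) and also underlies the lower bound of Chen et al. (2017). Our statistic is a signed sum of McNemar (1947) statistics, related to the closeness test of Chan et al. (2014). Its dependence on $\delta$ parallels that in Diakonikolas et al. (2018). The main new ingredient is the construction of the noise distributions.

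## 2 Notations and problem formulation

A *model* $\rho$ consists of distinct partworths $U_1,\dots,U_n$ and a noise distribution with a positive, absolutely continuous density on $\mathbb R$. From a menu $S$, the user selects the item maximizing $X_l=U_l+\epsilon_l$, where the $\epsilon_l$ are independent draws of the noise. We write $\rho(l|S)$ for the probability that $l$ is selected, and $T+l$ for $T\cup\{l\}$. The goal is to find the set $\mathcal S_K^*$ of the $K$ items with the largest partworths.

We use Nguyen's sampling model. There are $R$ rounds. In each round, every menu of size $m$ is offered independently with probability $p$, and all selections are independent. The expected sample size is $N=pR\binom nm$. Throughout,
$$2\le m\le n/2,\qquad 1\le K<n,\qquad 0<p\le 1/2,\qquad 0<\delta\le 1/8,$$
and algorithms know these parameters. We set $M=\binom{n-1}{m-1}$ and $\Lambda=\log(1/\delta)$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

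For an algorithm $\mathcal A$, let $R_{\mathcal A}(\rho)$ be the least $R_0$ such that $\mathcal A$ fails with probability at most $\delta$ for all $R\ge R_0$ and all relabelings of the items of $\rho$. Let $R^*(\rho)=\min_{\mathcal A}R_{\mathcal A}(\rho)$. The minimizing algorithm may be tailored to the noise and to the set of partworths, but it must learn which item has which partworth. Let $N_{\mathcal A}(\rho)$ and $N^*(\rho)$ be the corresponding expected sample sizes.

**Definition 1.** The *competitive ratio* of $\mathcal A$ is $\sup_\rho N_{\mathcal A}(\rho)/N^*(\rho)$. Its infimum over all algorithms is denoted by $\Pi$.

## 3 The signed count algorithm

Replacing an item by a better one increases that position's chance of winning and decreases the chance of each competitor. Our algorithm uses both effects. A *contrast* of an ordered pair $(i,j)$ is one of the following pairs of events in a round, where $T$ contains neither $i$ nor $j$.

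| Type | Indexed by | First event | Second event |
|---|---|---|---|
| 1 | $T$ of size $m-1$ | $i$ is chosen from $T+i$ | $j$ is chosen from $T+j$ |
| 2 | $T$ of size $m-1$, $k\in T$ | $k$ is chosen from $T+j$ | $k$ is chosen from $T+i$ |
| 3 | $T$ of size $m-2$ | $i$ is chosen from $T+i+j$ | $j$ is chosen from $T+i+j$ |

Each pair has at most $mM$ contrasts.

**Algorithm 1: The signed count**

1. For each pair $(i,j)$ and each of its contrasts $c$, let $x_c$ count the rounds in which only the first event occurs. Let $y_c$ count those in which only the second occurs.
2. With the convention $0/0=0$, compute
$$Z_{ij}=\sum_c\psi_c,\qquad \psi_c=\frac{(x_c-y_c)\,|x_c-y_c|}{x_c+y_c}.$$
3. Say that $i$ *beats* $j$ if $Z_{ij}>0$. Return the $K$ items that beat the most others.

Only observed events contribute, so the running time is polynomial in $n$ and the number of observations.

## 4 Sample complexity bound

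### 4.1 The contrast information

Write the probabilities of the first and second events of a contrast as $p\pi_c^+$ and $p\pi_c^-$. Put $d_c=\pi_c^+-\pi_c^-$ and $v_c=\pi_c^++\pi_c^-$.

**Lemma 4.1.** *For any continuous noise distribution, if $U_i>U_j$, then $d_c\ge0$ for every contrast of $(i,j)$.*

For types 1 and 3, this is the monotonicity behind Nguyen's Borda consistency. We measure the strength of the contrasts by
$$I_{ij}=\sum_c\frac{d_c^2}{v_c},\qquad I_K=\min_{i\in\mathcal S_K^*,\ j\notin\mathcal S_K^*}I_{ij}.$$

### 4.2 Exact top-$K$ recovery

**Theorem 4.2.** *The signed count returns $\mathcal S_K^*$ with probability at least $1-\delta$ whenever*
$$pR\,I_K\ge C\Big(\sqrt{mM\log(n/\delta)}+\log(n/\delta)\Big).$$

The square-root term pays for the fluctuations of the uninformative contrasts. An algorithm that knew which contrasts these were could discard them.

## 5 Information-theoretic lower bound

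We first record a bound that holds for every model.

**Lemma 5.1.** *Every model satisfies $pR^*(\rho)\,I_K\ge\Lambda/12$.*

Our main theorem shows that no single algorithm can approach this bound on all models.

**Theorem 5.2.** *For all $n,m,K,p,\delta$ as in Section 2, there is a finite family of models with smooth noise densities and a common set of partworths such that every algorithm $\mathcal A$ satisfies*
$$N_{\mathcal A}(\rho)\ge\frac1C\sqrt{\frac{M}{\log(1/\delta)}}\;N^*(\rho)$$
*for some $\rho$ in the family.*

In the construction, the items $i,j$ of ranks $K$ and $K+1$ have nearly equal partworths. For each set $T$ of $m-1$ other items, the noise has two small bumps that occasionally put $i$ or $j$ in a near tie with one member of $T$. If the bumps are narrower than $|U_i-U_j|$, the outcome of the tie reveals which of $i,j$ is better. If they are wider, the tie is decided by a fair coin. The width thus acts as a hidden switch.

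The difficulty is that the same tie occurs in many other menus, and it decides the winner more often when the remaining items are weaker. Its effect therefore cannot be confined to $T+i$ and $T+j$ in absolute terms. We shape the lower tail of the noise so that the effect is confined to these two menus *relative to the sampling error*.

## 6 The role of the menu size and the sample size

Theorem 4.2, Lemma 5.1 and Theorem 5.2, together with the trivial bound $\Pi\ge1$, give the following.

**Corollary 6.1.** *If $\delta\le1/n$, then*
$$\frac1C\Big(1+\sqrt{M/\Lambda}\Big)\le\Pi\le C\Big(1+\sqrt{mM/\Lambda}\Big).$$
*If $\delta=1/8$, then $\sqrt M/C\le\Pi\le C\sqrt{mM\log n}$. The signed count attains both upper bounds.*

For $\delta=1/n$ and fixed $m$, we obtain, uniformly in $K$,
$$\Pi=\Theta\Big(\frac{n^{(m-1)/2}}{\sqrt{\log n}}\Big).$$
Each additional item on the menu multiplies the ratio by a factor of order $\sqrt n$. For $m=\lfloor n/2\rfloor$, the ratio is $2^{n/2+O(\log n)}$. By comparison, Nguyen (2022) found that the menu size has only a mild effect on the sample complexity under the MNL model.

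These statements concern ratios. The next two theorems describe the absolute sample sizes at which large ratios occur.

**Theorem 6.2.** *Let $L_0=m\log n+\Lambda$. For every algorithm $\mathcal A$:*

*(a) Some model has $\log N^*\le Cm^2L_0$ and $N_{\mathcal A}\ge C^{-1}\sqrt{n/\Lambda}\,N^*$.*

*(b) For each integer $1\le D\le\binom{n-2}{m-1}$, some model has $\log N^*\le CDmnL_0$ and $N_{\mathcal A}\ge C^{-1}\sqrt{D/\Lambda}\,N^*$.*

For fixed $m$ and $\delta=1/n$, the models in (a) have polynomial sample complexity. In (b), the *logarithm* of the sample complexity is allowed to grow polynomially with the ratio. Some growth of this kind is necessary.

**Theorem 6.3.** *There is an algorithm, not necessarily efficient, such that every model satisfies*
$$N_{\mathcal A}(\rho)\le Cn^2mL\log(mL)\,N^*(\rho),\qquad L=\log\big(n+N^*(\rho)\big).$$

## 7 Connections to Borda count

Index the items by decreasing partworth. Nguyen's generalized Borda scores are $\tau_l=M^{-1}\sum_{S\ni l}\rho(l|S)$, and their gap is $\Delta_K=\tau_K-\tau_{K+1}$. He proves that Borda count succeeds with probability $1-O(K/n^2)$ from
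$$O\Big(\frac{n\log n}{m\Delta_K}+\frac{n\log n\cdot\tau_{K+1}}{m\Delta_K^2}\Big)$$
samples. When $\delta$ is polynomially small in $n$, the first term is necessary on every model. The second is not.

**Theorem 7.1.** *(a) Every model satisfies $N^*\ge n\Lambda/(24m\Delta_K)$.*

*(b) Fix $n,m,p,\delta$ and let $K=1$. There are models with $\Delta_1\to0$ on which the signed count needs $O(1/\Delta_1)$ samples and Borda count needs $\Omega(1/\Delta_1^2)$.*

In particular, Borda count has infinite competitive ratio over IID-RUMs when $K=1$. Chen et al. (2017) showed the analogous unboundedness of counting in their pairwise setting.

## 8 Conclusion

Worst-case optimality under unknown noise cannot be upgraded to optimality on every IID-RUM. The unavoidable loss is about the square root of the number of menus that contain an item. Our bounds leave a factor $\sqrt m$ open, and a further $\sqrt{\log n}$ at constant $\delta$. We have not determined the optimal ratio among models of polynomial sample complexity. Our noise densities have many modes, so the lower bound says nothing about classes such as log-concave noise.

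## 9 Proofs

### 9.1 Preliminaries

For discrete distributions, let $h^2(P,Q)=1-\sum\sqrt{PQ}$. We use the following standard facts (see Tsybakov, 2009, Chapter 2).

- The function $h$ is a metric, and the total variation distance is at most $\sqrt2h$.
- Both $1-h^2$ and $1+\chi^2$ are multiplicative over independent observations.
- We have $\frac14\sum\frac{(P-Q)^2}{P+Q}\le h^2\le\frac12\sum\frac{(P-Q)^2}{P+Q}\le\frac12\chi^2(P\|Q)$.
- The two error probabilities of any test sum to at least $\frac12(1-h^2)^2$. Those of the likelihood ratio test sum to at most $1-h^2$.

If two choice rules are at distance $h_S$ on menu $S$, their data distributions satisfy
$$1-h^2=\prod_S(1-ph_S^2)^R.\tag{1}$$

**Proof of Lemma 4.1.** For types 1 and 2, couple the two menus by giving $i$ and $j$ the same noise. Replacing $j$ by $i$ raises the utility in that position and changes no other utility. For type 3, exchanging the noises of $i$ and $j$ turns a win of $j$ into a win of $i$. ∎

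**Proof of Lemma 5.1.** Take $(i,j)$ attaining $I_K$ and exchange their labels. This changes the correct answer. The choice probabilities that change are those in the contrasts of $(i,j)$, and each contrast accounts for two of them. Hence $\sum_Sh_S^2\le I_K$. Since $p\le1/2$, (1) is at least $e^{-2pRI_K}$. Success on both labelings requires $2\delta\ge\frac12e^{-4pRI_K}$, so $pRI_K\ge\frac14\log\frac1{4\delta}\ge\Lambda/12$. ∎

### 9.2 Sample complexity of the signed count

**Lemma 9.1.** *Let $V$ be a sum of $r$ independent signs, each of mean $\theta\ge0$, and let $\psi=V|V|/r$, with $\psi=0$ if $r=0$. There is an absolute $\lambda_0\in(0,1]$ such that, for $0\le\lambda\le\lambda_0$,*
$$\mathbb Ee^{-\lambda\psi}\le\exp(C\lambda^2-\lambda r\theta^2/2).$$

**Proof.** The cases $r=0$ and $\theta=1$ are immediate. Otherwise write $\theta=\tanh\beta$ and $\mu=\theta\sqrt r$. The conditional mean of $V$ given $|V|$ is $|V|\tanh(\beta|V|)$, which is nondecreasing in $|V|$. Chebyshev's association inequality gives $\mathbb E[V|V|]\ge\mathbb EV\cdot\mathbb E|V|\ge(\mathbb EV)^2$. Thus $\mathbb E\psi\ge\mu^2$.

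Let $(V',\psi')$ be an independent copy, and put $Q=(|V-r\theta|+|V'-r\theta|)/\sqrt r$. Then $|\psi-\psi'|\le2\mu Q+Q^2$, and Hoeffding's inequality gives $\mathbb EQ^{2k}\le C^kk!$. By Jensen's inequality, symmetry and convexity,
$$\mathbb Ee^{-\lambda(\psi-\mathbb E\psi)}\le\mathbb E\cosh\big(\lambda(\psi-\psi')\big)\le\tfrac12\mathbb E\cosh(4\lambda\mu Q)+\tfrac12\mathbb E\cosh(2\lambda Q^2).$$
Expanding both series bounds the right side by $e^{C\lambda^2(1+\mu^2)}$ for $\lambda$ below an absolute constant. Take $\lambda_0$ below that constant with $C\lambda_0\le1/2$. ∎

**Proof of Theorem 4.2.** Fix $i\in\mathcal S_K^*$, $j\notin\mathcal S_K^*$ and a contrast $c$. Let $\pi\le pv_c$ be the probability that exactly one of its events occurs in a round. Then $r=x_c+y_c$ is binomial with parameters $R,\pi$. Given $r$, Lemma 9.1 applies to $\psi_c$ with $\theta=pd_c/\pi\ge0$. Averaging over $r$ gives
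$$\mathbb Ee^{-\lambda\psi_c}\le\exp\big(C\lambda^2-R\pi(1-e^{-\lambda\theta^2/2})\big)\le\exp\Big(C\lambda^2-\frac{\lambda pRd_c^2}{4v_c}\Big).$$

Distinct contrasts of types 1 and 3 use disjoint sets of menus, so their statistics are independent.

For type 2 we use negative association (Joag-Dev and Proschan, 1983). Indicators of mutually exclusive events are negatively associated, as are their negatives, and independent unions preserve the property. First events of type 2 come from the menus $T+j$, and second events from the menus $T+i$. So the first-event indicators and the negated second-event indicators, over all rounds, form a negatively associated family. The variables $e^{-2\lambda\psi_c}$ are nonnegative, nonincreasing functions of disjoint subfamilies. The mean of their product is therefore at most the product of their means.

Cauchy–Schwarz between type 2 and the other types now gives, for $\lambda\le\lambda_0/2$,
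$$\mathbb P(Z_{ij}\le0)\le\prod_c\big(\mathbb Ee^{-2\lambda\psi_c}\big)^{1/2}\le\exp\big(CmM\lambda^2-\lambda pRI_K/4\big).$$
Take $\lambda=\min\{\lambda_0/2,\sqrt{\log(n/\delta)/(mM)}\}$. Under the hypothesis of the theorem, the bound is at most $\delta/n^2$. With probability at least $1-\delta$, every top item therefore beats at least $n-K$ items, and every other item beats at most $n-K-1$. ∎

### 9.3 The lower bound

Single out two items $i,j$, and call the others *ordinary*. A *layout* consists of the following.

- Integer *levels* $\ell_l\in[-H,H]$, where $H$ is a positive integer and $\ell_i=\ell_j=0$. Exactly $K-1$ ordinary items have positive levels, and the rest have negative levels.
- A set of $D\ge1$ *switches*. A switch is a pair $a=(k,B)$, where $k$ is ordinary and $B$ is a set of $m-2$ ordinary items. Each item of $B$ must be alone on its level, and that level must exceed $\ell_k$.

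Put $T_a=B+k$. Since $k$ is its unique lowest item, $T_a$ determines $a$, and so $D\le n^{m-1}$. The *class* of $a$ is $(\ell_k,B)$. Let $W$ be the number of classes.

**Proposition 9.2.** *Every layout yields a finite family of models with smooth noise densities, a common set of partworths, and $\log N^*\le CmWH(m\log n+\Lambda)$. Every algorithm satisfies $N_{\mathcal A}\ge C^{-1}\sqrt{D/\Lambda}\,N^*$ on some member of the family.*

**Proof of Theorems 5.2 and 6.2.** Give the ordinary items distinct levels, with $H=n$. Every set of $m-1$ ordinary items then defines a switch. Taking any $D$ of them proves Theorem 6.2(b), since $W\le D$. Taking all $\binom{n-2}{m-1}\ge M/2$ of them proves Theorem 5.2.

For Theorem 6.2(a), list the ordinary items so that the $K-1$ items to receive positive levels come first. Let $B$ be the first $m-2$ items. Give them distinct levels of the required signs from $\{2,\dots,m\}\cup\{-1,\dots,1-m\}$. Give each remaining ordinary item level $1$ or $-m$, according to its sign.

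If $B$ contains a negative level, then no item has level $1$. So in all cases $B$ lies above the remaining ordinary items. One of the levels $1$ and $-m$ holds at least $(n-m)/2\ge n/4$ items $k$. The corresponding switches $(k,B)$ form a layout with $W=1$ and $H=m$. ∎

The rest of this subsection proves Proposition 9.2. Set
$$t=\delta(20n)^{-2m},\qquad\omega=t^{20mWH},\qquad\gamma=\omega^7,$$
and define $\theta\in(0,1/2)$ by $t^{2\theta}=1/2$. We will repeatedly use $\omega\le(20n)^{-80m}$.

#### Step 1: A base model

Choose numbers $\zeta_l$ for the ordinary items and $\xi_a$ for the switches, all in $(0,\theta/3)$. Choose them so that, together with $1$, they are linearly independent over $\mathbb Q$, and so that the $\zeta_l$ are at least $\theta/(4n)$ apart. Put $u_l=\ell_l+\zeta_l$ for ordinary items and $u_i=u_j=0$. Apart from the pair $u_i,u_j$, any two of these differ by at least $\theta/(4n)$.

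Number the classes $r=1,\dots,W$. For the class $r=(\ell_k,B)$, let $b=\min(\ell_k,0)$. For integers $|v|\le2H$, define
$$g_r(v)=(v-b)_+-\mathbf 1[v\text{ is the level of an item of }B].$$
All levels in $B$ exceed $b$, so the increments of $g_r$ lie in $\{0,1,2\}$. Also $g_r(-2H)=0$.

Define a continuous function $\phi$ as follows. For $w\le4H$, let $\phi(w)=2w_+$. Successively for $r=1,\dots,W$, put $\phi_r=\phi(4rH)$ and
$$\phi\big((4r+2)H+v\big)=\phi_r+g_r(v)\qquad(|v|\le2H),$$
interpolating linearly between integers. Beyond $4(W+1)H$, continue with slope $2$.

Then $F_0(z)=t^{\phi(-z)}$ is a continuous distribution function with support $(-\infty,0]$. Since $\phi$ is 2-Lipschitz, moving $z$ by at most $\theta$ changes $F_0(z)$ by a factor of at most $2$.

Let $q$ be the choice rule with partworths $u$ and noise $F_0$:
$$q(y|S)=\int\prod_{l\in S\setminus\{y\}}F_0(z+u_y-u_l)\,dF_0(z).\tag{2}$$
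With $\kappa(y,S)=\sum_{l\in S}(\ell_l-\ell_y)_+$, we have
$$\omega\le4^{-m}t^{2\kappa(y,S)}\le q(y|S)\le2^mt^{2\kappa(y,S)}.\tag{3}$$
For the upper bound, use $z\le0$ in (2). For the lower bound, restrict (2) to $[-\theta,0]$, which has probability $1/2$. On that interval, each argument is within $2\theta$ of $\ell_y-\ell_l$.

For a switch $a=(k,B)$ of class $r$, put $x_a=-(4r+2)H+\xi_a$. For every item $l$,
$$\frac{F_0(x_a-u_l)}{t^{\phi_r+g_r(\ell_l)}}\in[\tfrac12,2],\qquad\frac{F_0(x_a-u_k-u_l)}{t^{\phi_r+g_r(\ell_k+\ell_l)}}\in[\tfrac12,2].\tag{4}$$
These exponents are at most $16WH$. Hence any product of at most $m$ of the numerators is at least $\omega$.

#### Step 2: Two atoms for each switch

For $a=(k,B)$, define $q_a$ and $\alpha_a>0$ by
$$q_a=\min\{q(i|T_a+i),\,q(k|T_a+i)\},\qquad\alpha_a^2=\frac{\gamma\sqrt{q_a}}{\prod_{l\in B}F_0(x_a-u_l)}.$$
Let $f_a=\sum_{l\in B}(\ell_l-b)$. In the menu $T_a+i$, the lower of $i$ and $k$ has $\kappa=f_a+|\ell_k|$. By (4), the denominator is at least $2^{-m}t^{(m-2)(\phi_r-1)+f_a}$. Thus (3) gives
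$$\alpha_a^2\,t^{(m-2)(\phi_r-1)}\le4^m\gamma\,t^{|\ell_k|}.\tag{5}$$
Also $\alpha_a\le\omega^3$, so $\eta=2\sum_a\alpha_a$ satisfies $m\eta\le\omega^2$.

Let $F$ be the distribution obtained from $(1-\eta)F_0$ by adding, for every switch, atoms of mass $\alpha_a$ at $x_a$ and at $x_a-u_k$. Replacing $F_0$ by $F$ changes the probability of any event involving at most $m$ noise variables by at most $\omega^2$. In particular, the products mentioned after (4) change by a factor of at most $2$.

Let $\rho_0$ be the choice rule with partworths $u$, noise $F$ and uniform tie-breaking. Almost surely, two items tie only if both of their noises are atoms. By linear independence, both atoms then belong to the same switch $a=(k,B)$, and one of the following holds:

- **(I)** The items are $k$ and one of $i,j$, and their common utility is $z=x_a$.
- **(II)** The items are $i$ and $j$, and their common utility is $z=x_a$ or $z=x_a-u_k$.

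For such a pair $P\subseteq S$ and value $z$, the probability that both items have utility $z$ and no item of $S$ exceeds $z$ is
$$\alpha_a^2\prod_{l\in S\setminus P}F(z-u_l).\tag{6}$$
Call this event a *principal tie* if it is of kind (I) and $S=B\cup P$. Otherwise call it a *stray tie*. A principal tie involves exactly two items. By the definition of $\alpha_a$, its probability $\beta_a$ satisfies
$$\tfrac12\gamma\sqrt{q_a}\le\beta_a\le2\gamma\sqrt{q_a}.\tag{7}$$

The shape of $F_0$ was chosen for the following estimate.

**Lemma 9.3.** *A stray tie of $P$ in $S$ has probability at most $16^mt\gamma\sqrt{q(y|S)}$, for either $y\in P$.*

**Proof.** In kind (I), the set $S\setminus P$ contains at most $m-3$ items of $B$, and no other item shares a level with an item of $B$. By (4) and (5), the probability (6) is at most
$$2^m\alpha_a^2\,t^{(m-2)(\phi_r-1)+1+\sum_{l\in S\setminus P}(\ell_l-b)_+}\le8^m\gamma\,t^{1+\sum_{l\in S}(\ell_l-b)_+}.$$
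Here we used $\sum_{l\in P}(\ell_l-b)_+=|\ell_k|$. Since $\ell_y\ge b$, the last expression is at most $8^m\gamma\,t^{1+\kappa(y,S)}$.

In kind (II), both $g_r(\ell_l)$ and $g_r(\ell_k+\ell_l)$ are at least $(\ell_l)_+-1$, because $b\le0$ and $b\le\ell_k$. Since $\ell_y=0$, the probability (6) is at most
$$2^m\alpha_a^2\,t^{(m-2)(\phi_r-1)+\kappa(y,S)}\le8^m\gamma\,t^{|\ell_k|+\kappa(y,S)}\le8^m\gamma\,t^{1+\kappa(y,S)}.$$

In both cases we finish with $t^{\kappa(y,S)}\le2^m\sqrt{q(y|S)}$, which follows from (3). ∎

#### Step 3: The hard models

Take a set $A$ of switches, a sign $\sigma$ and a small $s>0$. The model $\rho_{\sigma,A}$ has partworths $U_i=\sigma s^2$, $U_j=-\sigma s^2$, and $U_l=u_l$ for ordinary items. To generate its noise, draw from $F$ and add a centered Gaussian. The Gaussian has standard deviation $s^3$ if the draw is an atom of a switch in $A$, and $s$ otherwise.

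The resulting density is smooth and positive. For small $s$, the items $i,j$ occupy ranks $K$ and $K+1$. Hence $\rho_{+,A}$ and $\rho_{-,A}$ are relabelings of each other with different top-$K$ sets.

As $s\to0$, the rule $\rho_{\sigma,A}$ converges to a rule that differs from $\rho_0$ only in how ties are broken. Ties at a switch outside $A$ are still broken uniformly, since $s\gg s^2$. Ties at a switch in $A$ go to the item with the largest $U_l-u_l$, since $s^3\ll s^2$.

The principal ties of $a=(k,B)\in A$ therefore add $\sigma\mu_a$ to $\rho_0$, where
$$\mu_a(i|T_a+i)=\mu_a(k|T_a+j)=\frac{\beta_a}2,\qquad\mu_a(k|T_a+i)=\mu_a(j|T_a+j)=-\frac{\beta_a}2,$$
and all other entries of $\mu_a$ vanish. Define the idealized rule
$$\tilde\rho_{\sigma,A}=\rho_0+\sigma\sum_{a\in A}\mu_a.$$

Each entry $(y,S)$ is affected by at most four stray ties per switch. We have $4D\,16^mt<\varepsilon:=\delta n^{-m}/100$. By Lemma 9.3, we can thus fix $s$ so small that
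$$|\rho_{\sigma,A}(y|S)-\tilde\rho_{\sigma,A}(y|S)|\le\varepsilon\gamma\sqrt{q(y|S)}\qquad\text{for all }\sigma,A,y,S.\tag{8}$$
Every entry of $\rho_0$, $\tilde\rho_{\sigma,A}$ and $\rho_{\sigma,A}$ is within $2\omega^2$ of the corresponding entry of $q$, and hence within a factor $2$ of it.

Our family consists of the models $\rho_{\sigma,A}$ with $A\ne\emptyset$.

#### Step 4: Recovery when the noise is known

We claim that
$$R^*(\rho_{\sigma,A})\le\frac{513\Lambda}{p\gamma^2|A|}.\tag{9}$$
This also gives the bound on $\log N^*$ in Proposition 9.2. Suppose that $pR\gamma^2|A|\ge512\Lambda$.

First, win counts identify all the ordinary items. Let $u_l>u_{l'}$, and take a menu $S$ containing both items. The integrand in (2) for $l'$ never exceeds that for $l$. On $[-\theta,0]$, it is at most $2^{-1/(4n)}$ times that for $l$, because
$$F_0(z+u_{l'}-u_l)\le F_0\big(z-\tfrac\theta{4n}\big)=2^{-1/(4n)}F_0(z).$$
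This interval contributes at least $\omega$ to $q(l|S)$, so $q(l|S)-q(l'|S)\ge\omega/(8n)$. By Lemma 4.1, all other contrasts of $(l,l')$ are nonnegative under $q$. The Borda scores under $\rho_{\sigma,A}$ therefore satisfy
$$M(\tau_l-\tau_{l'})\ge\frac\omega{8n}-4M\omega^2\ge\frac\omega{16n}.$$

The difference of the two win counts is a sum of independent terms in $[-1,1]$, with total second moment at most $2pRM$. By Bernstein's inequality, it is nonpositive with probability at most
$$\exp\Big(-\frac{pR}{6M}\Big(\frac\omega{16n}\Big)^2\Big)\le e^{-pR\omega^3}\le\frac\delta{2n^2}.$$
So, with probability at least $1-\delta/2$, sorting by wins determines the labeling up to the exchange of $i$ and $j$.

Next, apply the likelihood ratio test to the two remaining labelings. For $a\in A$, consider the entry of $T_a+i$ that attains $q_a$. By (7) and (8), its values under the two signs differ by at least $\gamma\sqrt{q_a}/4$, and their sum is at most $4q_a$. Hence $h_{T_a+i}^2\ge\gamma^2/256$. By (1), the test between $\rho_{+,A}$ and $\rho_{-,A}$ errs with probability at most $e^{-pR|A|\gamma^2/256}\le\delta/2$. A union bound, and rounding up the number of rounds, prove (9).

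#### Step 5: Recovery when the noise is unknown

If $D<2^{15}\Lambda$, the ratio bound in Proposition 9.2 follows from $N_{\mathcal A}\ge N^*$. Otherwise put
$$\nu=\sqrt{\frac{\Lambda}{128D}},\qquad R=\Big\lfloor\frac1{16p\gamma^2}\Big\rfloor,$$
so that $\nu\le1/2$ and $\nu D\ge16\Lambda$. Choose $\sigma$ uniformly, and include each switch in $A$ independently with probability $\nu$.

Suppose first that the data come from $\tilde\rho_{\sigma,A}$. Distinct switches act on disjoint pairs of menus. Given $\sigma$, the data from these pairs are therefore independent, and the other menus carry no information about $\sigma$.

Let $P_a^0$ and $P_a^\sigma$ be the laws of the data from the two menus of $a$ under $\rho_0$ and $\rho_0+\sigma\mu_a$. By (7), one menu in one round has $\chi^2$ divergence at most $p\beta_a^2/q_a\le4p\gamma^2$. Hence
$$\chi^2(P_a^\sigma\|P_a^0)\le(1+4p\gamma^2)^{2R}-1\le1.$$
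The mixture $(1-\nu)P_a^0+\nu P_a^\sigma$ thus has $\chi^2$ divergence at most $\nu^2$ from $P_a^0$. By the triangle inequality, the mixtures for the two signs satisfy $h^2\le2\nu^2$. Since a correct answer determines $\sigma$, the average failure probability of any algorithm is at least
$$\tfrac14(1-2\nu^2)^{2D}\ge\tfrac14e^{-8\nu^2D}=\tfrac14\delta^{1/16}>\tfrac32\delta.$$

Now return to the actual models. By (1) and (8), the data laws under $\rho_{\sigma,A}$ and $\tilde\rho_{\sigma,A}$ satisfy $h^2\le\frac12pR\gamma^2\varepsilon^2n^m$. Their total variation distance is thus at most $\delta/4$. Moreover, by Chernoff's bound,
$$\mathbb P(|A|<\nu D/2)\le e^{-\nu D/8}\le\delta/4.$$
So there are $\sigma$ and $A$ with $|A|\ge\nu D/2$ for which the algorithm fails on $\rho_{\sigma,A}$ with probability greater than $\delta$. For this model, $R_{\mathcal A}\ge1/(16p\gamma^2)$. Together with (9), this gives
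$$\frac{N_{\mathcal A}}{N^*}\ge\frac{|A|}{16\cdot513\,\Lambda}\ge\frac1C\sqrt{\frac D\Lambda}.$$
This proves Proposition 9.2. ∎

### 9.4 Effect of the sample size

**Proof of Theorem 6.3.** For $m=2$, Theorem 4.2 and Lemma 5.1 suffice, so let $m\ge3$. Put $L'=\log(n+N)$, where $N$ is the expected sample size available. We show that a small family, independent of the model, contains good weights for the contrasts. The algorithm then tries every member of this family.

*The weights.* Suppose that $U_i>U_j$, and let $F_l$ be the distribution function of $X_l$. For $k\in T$, define
$$J_f(k,T)=\int f\prod_{l\in T\setminus\{k\}}F_l\,dF_k.$$
Each $d_c$ and each $v_c$ equals $J_f(k,T)$ or $\sum_{k\in T}J_f(k,T)$, for one of the five functions
$$F_j-F_i,\quad F_j+F_i,\quad2-F_i-F_j,\quad f_i-f_j,\quad f_i+f_j.$$
Here $f_i(x)=\mathbb P(X_i>\max(x,X_j))$, and $f_j$ is defined symmetrically. All five functions take values in $[0,2]$, by the couplings in Lemma 4.1.

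Let $C_0$ be a large absolute constant. Consider the grid consisting of $0$ and the integer powers of $e^{1/m}$ in $[e^{-C_0L'},2]$. Round every $F_l$ down to the grid. The line splits into $O(nmL')$ intervals on which all the rounded functions are constant. On each interval $E$, also round down every integral $\int_Ef\,dF_k$. Substitute these values into $J_f$.

If none of its rounded factors vanishes, an interval's contribution decreases by a factor of at most $e$. Otherwise its true contribution is $O(e^{-C_0L'})$. For $C_0$ large enough, we obtain approximations satisfying
$$d_c/e-\varepsilon\le\tilde d_c\le d_c,\qquad v_c/e-\varepsilon\le\tilde v_c\le v_c,\qquad\varepsilon=\frac1{2em(N+1)}.$$

Set $w_c=\tilde d_c/(e(\tilde v_c+\varepsilon))$. Then $0\le w_c\le d_c/v_c\le1$, and $w_c\ge d_c/(4e^2v_c)$ whenever $d_c\ge2e\varepsilon$. The remaining contrasts contribute at most $2e\varepsilon\,pRmM\le1$ to $pRI_{ij}$. Therefore
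$$pR\sum_cw_cd_c\ge\frac{pRI_{ij}-1}{4e^2}.\tag{10}$$
The weights are determined by $O(n)$ grid values per interval. They thus belong to a model-independent family $\mathcal W$ of $[0,1]$-valued vectors with $\log|\mathcal W|\le Cn^2mL'\log(mL')$.

*The test.* We use a betting statistic of the kind studied by Waudby-Smith and Ramdas (2024). Group the contrasts of $(i,j)$ by their set $T$. For each group and round, let $Y$ be the sum of the weights of the first events that occur, minus the corresponding sum for the second events. These variables are independent. At most two events of a group occur in a round, so $|Y|\le2$.

Put $\mathcal E_w=\prod(1+Y/8)$, where the product is over groups and rounds. Say that $i$ beats $j$ if $\max_{w\in\mathcal W}\mathcal E_w\ge2n^2|\mathcal W|/\delta$. Return the $K$ items that beat the most others.

If $U_i<U_j$, Lemma 4.1 gives $\mathbb E\mathcal E_w\le1$ for every $w\in\mathcal W$. By Markov's inequality, with probability at least $1-\delta/2$ no item beats a better one.

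If $U_i>U_j$, take the weights constructed above. Summing over the contrasts of one group gives $\mathbb EY^2\le2p\sum_cw_c^2v_c\le2\mathbb EY$. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$,
$$\mathbb E[1/\mathcal E_w]\le\exp\Big(-\frac{pR}{16}\sum_cw_cd_c\Big).$$
By (10), Markov's inequality and a union bound, the algorithm succeeds with probability at least $1-\delta$ once
$$pRI_K\ge C\big(n^2mL'\log(mL')+\Lambda\big).$$

Finally, write $R=xR^*$ with $x\ge1$. Lemma 5.1 gives $pRI_K\ge x\Lambda/12$, while $L'\le L+\log x$ and $L\ge\log n$. The condition therefore holds for all $x\ge Cn^2mL\log(mL)$, after enlarging $C$. ∎

### 9.5 Connections to Borda count

**Proof of Theorem 7.1.** (a) For the pair of ranks $K$ and $K+1$, the differences $d_c$ of types 1 and 3 sum to $M\Delta_K$. For each $T$, those of type 2 sum to the one of type 1. Hence $I_K\le\sum_cd_c\le2M\Delta_K$. Now apply Lemma 5.1 and $\binom nm=nM/m$.

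(b) Constants here may depend on $n,m,p,\delta$. Let $U_1=3+s$, $U_2=3-s$ and $U_l=s/l$ for $l\ge3$. To generate the noise, draw $0$ with probability $\eta$, draw $3$ with probability $\eta$, and otherwise draw uniformly from $[1,2]$. Then add a centered Gaussian of standard deviation $s^2$.

In the limit $s\to0$, no item $l\ge3$ ever defeats item 1, so $I_{1l}\ge1$. For $T\subseteq\{3,\dots,n\}$ of size $m-1$, the best item of $T$ wins $T+2$ with probability at least $\eta^2$, and it never wins $T+1$. Thus $I_{12}\ge\eta^2$. Items 1 and 2 perform differently only when two noises are atoms, so $\Delta_1=O(\eta^2)$. For each small $\eta$, we can therefore fix $s>0$ so that $I_1=\Omega(\eta^2)$ and $\Delta_1=\Theta(\eta^2)$, where the lower bound on $\Delta_1$ uses $I_1\le2M\Delta_1$.

By Theorem 4.2, the signed count needs $O(\eta^{-2})$ rounds. In one round, the difference between the win counts of items 1 and 2 is bounded and has mean $O(\eta^2)$. Its variance is bounded below, because a menu $T+1$ is offered with probability $p\le1/2$ and is almost always won by item 1. By the Berry–Esseen theorem, after a sufficiently small constant times $\eta^{-4}$ rounds, item 2 leads item 1 with probability at least $1/4>\delta$. Borda count therefore needs $\Omega(\eta^{-4})$ rounds. ∎
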